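# A Laplace Transform Criterion for Local Single-Hidden-Layer Networks with Smooth Rectifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network is *local* if a training step at one input has little effect on its output at other inputs. Weaver, Baird and Polycarpou defined a measure of localization and proved that single-hidden-layer sigmoidal networks under back-propagation can make it arbitrarily large. We determine how far their theorem extends to rectifier activations, for inputs uniform on a compact subset of $\mathbb R^n$ with nonempty interior and networks whose gradient is nonzero almost everywhere. Within a class of analytic rectifiers that contains softplus, GELU and SiLU, arbitrarily local networks exist if and only if the Laplace transform of the activation has a positive zero in its interval of convergence. GELU and SiLU meet this condition, while softplus and some non-monotone rectifiers do not. Throughout the class, a network whose width and weights are at most $S$ has localization $O((\log S)^{(n+1)/2})$. For every activation that meets the condition, this order is attained when $n=1$, and within a factor $\log\log S$ when $n=2$. In every dimension it is attained by some activation in the class.

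## 1 Introduction

A gradient step that corrects a network at one input usually moves its output at other inputs as well. Weaver, Baird and Polycarpou [1] measured this *interference* by the ratio of the two changes, and called the reciprocal of its mean square the *localization* of the network. They proved that a single hidden layer of logistic nodes can be arbitrarily local while approximating any continuous function.

The approximation half of this result is known in its final form: a continuous activation gives universal approximation exactly when it is not a polynomial [2]. We know of no corresponding characterization for the localization half. The proof in [1] uses the fact that the derivative of a sigmoid is a bump. The derivative of a rectifier is a smoothed step, so each node responds to training on an entire half-space. The proof therefore says nothing about ReLU, softplus, GELU [3] or SiLU [3, 4].

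Later work expresses interference through the tangent kernel [5] and studies it under the names local elasticity [6] and distal interference [7]. Lan and Mahmood [8] observe experimentally that standard activations are insufficiently local, and they obtain locality from bump-shaped activations. Simon, Anand and DeWeese [9] realize prescribed dot-product kernels by designing the activation of a wide random network. For a fixed activation, the closest negative results we know are those of Hashimoto et al. [10]. They show that one layer of monotone nodes cannot approximate a certain decaying output covariance. They also show that one layer of ReLU or GELU nodes cannot give a nonconstant covariance that is stationary on the whole line. These results do not decide whether some choice of weights makes a given rectifier network local.

This paper answers that question for a class of smooth rectifiers. If the Laplace transform of the activation has a positive zero, exponentially graded output weights make the half-space responses cancel, and the network can be both arbitrarily local and a universal approximator. If there is no such zero, the mean squared interference has a positive lower bound independent of the width and the weights.

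We also show that exponential growth cannot be avoided. In fixed dimension $n$, a large localization $M$ requires the width or some weight to be at least $\exp(cM^{2/(n+1)})$. The exponent $2/(n+1)$ is the best possible for the class.

Section 2 gives the definitions. Section 3 examines several activations and states the criterion and the size bound. Section 4 constructs local approximating networks and shows that the size bound is sharp. Section 5 concludes, and the lower bounds on interference are proved in the appendices.

## 2 Definition of Localization and Smooth Rectifiers

Let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior. We consider networks

$$f(x,\mathbf w)=\sum_{i=1}^N a_i\,\sigma(t_i(x)),\qquad t_i(x)=b_i\cdot x-\beta_i, \tag{1}$$

in which all the weights $\mathbf w=(a_i,b_i,\beta_i)_{i\le N}$ are trained by gradient descent on the quadratic cost. To first order, a step at $x$ changes the output at $y$ in proportion to $K(x,y)=\nabla_{\mathbf w}f(x,\mathbf w)\cdot\nabla_{\mathbf w}f(y,\mathbf w)$. Explicitly,

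$$K(x,y)=\sum_i\sigma(t_i(x))\sigma(t_i(y))+(1+x\cdot y)\sum_i a_i^2\sigma'(t_i(x))\sigma'(t_i(y)). \tag{2}$$

**Definition 1** (from [1]) *The interference at $y$ due to learning at $x$ is $\mathcal I(x,y)=K(x,y)/K(x,x)$, or zero if $K(x,x)=0$. The localization is $L=1/E[\mathcal I(x,y)^2]$, where $x$ and $y$ are independent and uniform on $\mathcal X$.*

A network that cannot learn causes no interference. We therefore consider only networks with $K(x,x)>0$ for almost every $x\in\mathcal X$. For analytic $\sigma$, this excludes only the case $K\equiv0$.

We call $\sigma$ a *universal localizer* if $L$ is unbounded over such networks. The *size* of a network is $\max\{3,N,\|\mathbf w\|_\infty\}$, and $L_\sigma(S)$ denotes the supremum of $L$ over networks of size at most $S$.

**Definition 2** *A smooth rectifier is a real-analytic function $\sigma:\mathbb R\to\mathbb R$ such that*

1. *$\sigma(t)-\max(t,0)$ decays exponentially as $|t|\to\infty$;*
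2. *$\sigma''$ has finitely many zeros;*
3. *$\log|\sigma|$ is concave on some half-line $(-\infty,t_0]$.*

By Rolle's theorem, $\sigma$ and $\sigma'$ have finitely many zeros and finitely many intervals of monotonicity. Since $\sigma'$ is eventually monotone, it tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and $\sigma''$ is integrable.

We fix $T$ so that all zeros of $\sigma,\sigma',\sigma''$ lie in $(-T+1,T-1)$ and so that $\sigma,\sigma'\ge1/2$ on $[T,\infty)$. On $(-\infty,-T]$ the three functions have a common sign, and $|\sigma|$ and $|\sigma'|$ are increasing.

Conditions 1 and 3 show that $\sigma'/\sigma$ increases to a limit $\kappa\in(0,\infty]$ as $t\to-\infty$. For real $\lambda$, the Laplace transform

$$\Lambda(\lambda)=\int_{-\infty}^\infty e^{-\lambda t}\sigma(t)\,dt \tag{3}$$

converges exactly when $0<\lambda<\kappa$. In particular it diverges at a finite $\kappa$, because $|\sigma(t)|$ is at least a constant times $e^{\kappa t}$ near $-\infty$. It is analytic in the strip $0<\operatorname{Re}\lambda<\kappa$, and $\Lambda(\lambda)\to+\infty$ as $\lambda\downarrow0$.

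If $\sigma$ is negative near $-\infty$, then $\Lambda$ has a zero in $(0,\kappa)$. To see this, split $\int e^{-\lambda(t+T)}\sigma(t)\,dt$ at $-T$. As $\lambda\uparrow\kappa$, the left part tends to $-\infty$ and the right part stays bounded.

Below, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\mathcal X$ and may change from line to line. We write $|E|$ for the Lebesgue measure of a set $E$.

## 3 Localization of Rectifier Networks

The universal-localization theorem of [1] already fails for ReLU.

**Example 1:** Let $\mathcal X=[0,1]^n$, and let $\sigma$ be nonnegative, nondecreasing and convex, with right derivative $\sigma'$. This covers ReLU and softplus. Suppose $x\pm v\in\mathcal X$. For each node, one of $t_i(x+v)$ and $t_i(x-v)$ is at least $t_i(x)$. All terms of (2) are nonnegative, and $1+x\cdot y\ge(1+|x|^2)/(n+1)$. Hence, when $K(x,x)>0$,

$$\mathcal I(x,x+v)+\mathcal I(x,x-v)\ge\frac1{n+1}.$$

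The admissible pairs $(x,v)$ have measure $2^{-n}$. Squaring and integrating gives $L\le2^{n+2}(n+1)^2$ for all widths and weights. ◇

This argument relies on the absence of cancellation, so it does not apply to the following activations.

**Example 2:** Let $G$ be the standard normal distribution function and let $s(t)=(1+e^{-t})^{-1}$. GELU is $tG(t)$ and SiLU is $ts(t)$. Their second derivatives are $(2-t^2)G'(t)$ and $s'(t)(2-t\tanh(t/2))$. The functions $|t|$, $G$ and $s$ are log-concave on $t<0$, so both activations are smooth rectifiers.

The transforms of $G$ and $s$ are $e^{\lambda^2/2}/\lambda$ and $\pi/\sin\pi\lambda$. Differentiating them gives

$$\Lambda_{\rm GELU}(\lambda)=e^{\lambda^2/2}\,\frac{1-\lambda^2}{\lambda^2}\quad(\lambda>0),\qquad \Lambda_{\rm SiLU}(\lambda)=\frac{\pi^2\cos\pi\lambda}{\sin^2\pi\lambda}\quad(0<\lambda<1).$$

These have simple zeros at $1$ and $1/2$, respectively. ◇

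To see why such a zero matters, take $n=1$ and use nodes $\sigma(Bx-\beta)$ with squared output weights proportional to $e^{\lambda\beta}$. Training at $x$ has little effect far to the left, because the nodes active there have much smaller output weights. Far to the right, every node that matters at $x$ has $\sigma'\approx1$. The effect there is proportional to $\int e^{-\lambda t}\sigma'(t)\,dt=\lambda\Lambda(\lambda)$, which vanishes at a zero of $\Lambda$.

Could a mixture of slopes, directions and growth rates succeed when $\Lambda$ has no zero? The first theorem shows that it cannot.

**Theorem 1** *(Localization Criterion) Let $\sigma$ be a smooth rectifier, and let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior. Then $\sigma$ is a universal localizer on $\mathcal X$ if and only if $\Lambda$ has a zero in $(0,\kappa)$.*

Sufficiency is proved in Section 4 and necessity in Appendix B. The next example shows that the criterion is not equivalent to non-monotonicity or to a change of sign.

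**Example 3:** For a polynomial $q$, let $\sigma=tG+qG'$. Then $\sigma''$ is a nonzero polynomial times $G'$, so $|\sigma''|$ is log-concave near $-\infty$. Integration from $-\infty$ preserves log-concavity [11], and therefore $\sigma$ is a smooth rectifier. With $\zeta$ a standard normal variable,

$$\Lambda(\lambda)=e^{\lambda^2/2}\left(\lambda^{-2}-1+E\,q(\zeta-\lambda)\right).$$

The choice $q=2t^2-1$ gives $\sigma(0)<0$ but $\Lambda=e^{\lambda^2/2}(\lambda^{-2}+2\lambda^2)>0$. This activation dips below zero, as GELU does, yet it is not a universal localizer.

The linear map $q\mapsto E\,q(\zeta-\lambda)$ preserves degree, so it is a bijection on polynomials. For every $m\ge1$, some choice of $q$ therefore gives $\Lambda=e^{\lambda^2/2}\lambda^{-2}(1-\lambda^2)^m$, which has a zero of multiplicity $m$. ◇

We next ask how large a local network must be. Squaring and integrating the estimates (36), (40) and (43) of [1] shows that sigmoidal networks on the cube reach localization at least proportional to their size. Smooth rectifiers are exponentially less efficient.

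**Theorem 2** *(Cost of Localization) Let $\sigma$ be a smooth rectifier, and let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior. Then every network (1) of size at most $S$ satisfies*

$$L\le C(\log S)^{(n+1)/2}. \tag{4}$$

Appendix C contains the proof. The gradient of such a network has only $O(\log S)$ relevant orders of magnitude, and these occupy nested convex shells. Within a shell the gradient is typically almost constant on a symmetric convex region, and convex geometry bounds the volume of that region from below.

## 4 Localization and Approximation

We now construct local networks without changing a prescribed input/output map. The device of adding pairs of nodes that cancel in the output comes from [1]. The new ingredients are the exponential grading and, for $n\ge2$, the choice of hyperplanes tangent to a family of paraboloids. Define

$$r_m(B)=\begin{cases}B^{(n+1)/2}&\text{if } n<2m,\\ B^{(n+1)/2}/\log B&\text{if } n=2m,\\ B^{m+1/2}&\text{if } n>2m.\end{cases}$$

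**Theorem 3** *Let $\sigma$ be a smooth rectifier whose transform has a zero $\lambda\in(0,\kappa)$ of multiplicity $m$. Let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior, let $f^*$ be continuous on $\mathcal X$, and let $\epsilon>0$. For all sufficiently large $B$ there is a network (1) with at most $B^C$ nodes and weights at most $e^{CB}$ in absolute value such that*

$$\max_{x\in\mathcal X}|f(x,\mathbf w)-f^*(x)|<\epsilon\qquad\text{and}\qquad L\ge c\,r_m(B). \tag{5}$$

*The constants $c,C$ depend only on $\sigma$, $\lambda$ and $\mathcal X$.*

**Proof.** Networks with a continuous non-polynomial activation are dense in $C(\mathcal X)$ [2]. Fix such a network $f_0$ within $\epsilon$ of $f^*$.

*The one-dimensional profile.* Put

$$\psi(t)=e^{-\lambda t}\sigma'(t),\qquad k(s)=\int\psi(t)\sigma'(t+s)\,dt .$$

Since $|\sigma'(t)|\le|\sigma(t+1)|$ for $t\le-T-1$, the function $\psi$ decays exponentially in both directions. It also has bounded variation. Indeed, $\psi'+\lambda\psi=e^{-\lambda t}\sigma''$ has constant sign near each end of the line and a convergent improper integral, so $\psi'$ is integrable.

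The function $k$ is bounded and Lipschitz, and $k(0)>0$. Integration by parts gives $\hat\psi(\xi)=(\lambda+i\xi)\Lambda(\lambda+i\xi)$. In particular $\int\psi=0$, so $\Psi(t)=\int_{-\infty}^t\psi$ decays exponentially in both directions. A second integration by parts gives $k(s)=-\int\Psi(t)\sigma''(t+s)\,dt$. Hence $k$ is integrable and

$$|\hat k(\xi)|\le\|\sigma''\|_1\frac{|\hat\psi(\xi)|}{|\xi|}\le C\min\{|\xi|^{m-1},|\xi|^{-1}\}. \tag{6}$$

*The network.* Write $x=(\bar x,x_n)$ with $\bar x\in\mathbb R^{n-1}$, and suppose $|x|\le\rho$ on $\mathcal X$. For $u\in\mathbb R^{n-1}$ set

$$F(x)=B\left(x_n+\tfrac12|\bar x|^2\right),\qquad \ell_u(x)=B\left(x_n+u\cdot\bar x-\tfrac12|u|^2\right)=F(x)-\tfrac B2|u-\bar x|^2 .$$

When $n=1$, the variables $u$ and $\bar x$ are absent. Let $h=B^{-n-1}$, and let $\Gamma$ be the set of $(u,\beta)\in h\mathbb Z^n$ with $\|u\|_\infty\le\rho+1$ and $|\beta|\le C_1B$. Here $C_1$ is chosen so that $|\ell_u(x)|\le(C_1-1)B$ for these $u$ and all $x\in\mathcal X$.

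For each $(u,\beta)\in\Gamma$, add to $f_0$ two nodes with input $\ell_u(x)-\beta$ and output weights

$$\pm\left(\tfrac12\Theta h^ne^{\lambda\beta}\right)^{1/2},\qquad\Theta=e^{C_2B},$$

where $C_2$ is chosen below. Each pair cancels, so the network still computes $f_0$. Its width and weights satisfy the stated bounds.

*The kernel.* The input weights and biases of the new nodes contribute $\Theta(1+x\cdot y)K_1(x,y)$ to (2), where

$$K_1(x,y)=e^{\lambda F(x)}h^n\sum_{(u,\beta)\in\Gamma}e^{-\lambda B|u-\bar x|^2/2}\,\psi(\ell_u(x)-\beta)\,\sigma'(\ell_u(y)-\beta).$$

As a function of $\beta$, the product of the last two factors has uniformly bounded variation and exponential tails. Its sum over $\beta$, multiplied by $h$, is therefore $k(\ell_u(y)-\ell_u(x))+O(h+e^{-cB})$.

The function $u\mapsto e^{-\lambda B|u-\bar x|^2/2}k(\ell_u(y)-\ell_u(x))$ is bounded and $CB$-Lipschitz. Its Riemann sum therefore differs from its integral over $\mathbb R^{n-1}$ by $O(Bh+e^{-cB})$. That integral equals $ZJ(x,y)$, where $Z=(2\pi/(\lambda B))^{(n-1)/2}$ and

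$$J(x,y)=E\,k\Big(B\big(y_n-x_n+\bar x\cdot(\bar y-\bar x)\big)+\sqrt{B/\lambda}\,|\bar y-\bar x|\,\zeta\Big).$$

The remaining terms of (2) come from $f_0$ and from the new output weights. For large $B$ they total at most $B^C$ in absolute value. Since $F\ge-CB$, a sufficiently large $C_2$ gives

$$K(x,y)=\Theta Ze^{\lambda F(x)}\left[(1+x\cdot y)J(x,y)+O(B^{-(n+1)/2})\right]$$

uniformly on $\mathcal X^2$. Because $J(x,x)=k(0)>0$, we have $K(x,x)>0$ and

$$|\mathcal I(x,y)|\le C|J(x,y)|+CB^{-(n+1)/2}. \tag{7}$$

*The mean square.* Apply Plancherel's theorem in $y_n$ and then integrate over $\bar y$:

$$\int_{\mathcal X}J(x,y)^2dy\le\frac1{2\pi B}\int|\hat k(\xi)|^2\int_{|z|\le2\rho}e^{-B|z|^2\xi^2/\lambda}\,dz\,d\xi\le\frac CB\int|\hat k(\xi)|^2\min\{1,(B\xi^2)^{-(n-1)/2}\}\,d\xi .$$

Split the last integral at $|\xi|=B^{-1/2}$ and $|\xi|=1$, and use (6). The result is at most

$$CB^{-m-1/2}+CB^{-(n+1)/2}\Big(1+\int_{B^{-1/2}}^1\xi^{2m-n-1}d\xi\Big)\le\frac C{r_m(B)} .$$

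Together with (7), this proves (5). ◇

Theorem 3 gives the sufficiency in Theorem 1. Taking $B$ to be a small multiple of $\log S$, and using Theorems 1 and 2 and Example 3, we also obtain the following.

**Corollary 1** *Let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior, and let $S\to\infty$.*

1. *If $n=1$, then for every smooth rectifier $L_\sigma(S)$ is either bounded or of exact order $\log S$.*
2. *If $n=2$, then for every smooth rectifier $L_\sigma(S)$ is either bounded or lies between $c(\log S)^{3/2}/\log\log S$ and $C(\log S)^{3/2}$.*
3. *For every $n$, some smooth rectifier has $L_\sigma(S)$ of exact order $(\log S)^{(n+1)/2}$.*

## 5 Conclusion

All smooth rectifiers are universal approximators, but they differ as localizers. The theorem of Weaver, Baird and Polycarpou extends to exactly those whose Laplace transform has a positive zero, and this class is the same in every dimension. Even for these activations, localization grows only as a power of the logarithm of the network size. This gives a quantitative reason, valid for all weights, to prefer activations with bump-shaped derivatives when a single hidden layer must learn locally.

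The size bound is sharp for the class, but we have not determined the rate for each activation. For GELU and SiLU with $n\ge3$, our bounds on $L_\sigma(S)$ have exponents $3/2$ and $(n+1)/2$, and for $n=2$ a factor $\log\log S$ remains. Deeper networks and other learning rules are outside the scope of these results.

## Appendix A: Features and Envelopes

Given $0<\eta\le1/10$, choose a closed ball $\Omega\subset\mathcal X$, with center $x_0$ and radius $\rho_0$, on which

$$\left|\frac{1+x\cdot y}{1+|x_0|^2}-1\right|\le\eta .$$

Each node has two *features*, $\sigma(t_i(x))$ and $|a_i|(1+|x_0|^2)^{1/2}\sigma'(t_i(x))$. Every feature thus has the form $\phi(x)=\mu g(t(x))$, where $\mu\ge0$, $g\in\{\sigma,\sigma'\}$ and $t$ is affine. Let $\Phi(x)$ be the vector of all features. By (2), for $x,y\in\Omega$,

$$|K(x,y)-\Phi(x)\cdot\Phi(y)|\le\eta\sum_\phi|\phi(x)\phi(y)|\le\eta|\Phi(x)||\Phi(y)|. \tag{8}$$

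If $|\Phi(y)-\Phi(x)|\le|\Phi(x)|/2$, then (8) gives $K(x,y)\ge0.35|\Phi(x)|^2$. Also $K(x,x)\le1.1|\Phi(x)|^2$. Therefore

$$\Phi(x)\ne0\ \text{ and }\ |\Phi(y)-\Phi(x)|\le\tfrac12|\Phi(x)|\quad\Longrightarrow\quad\mathcal I(x,y)\ge\tfrac14 . \tag{9}$$

Let $g^*(t)=\sup_{s\le t}|g(s)|$, which is positive, continuous and nondecreasing. We have $g^*=|g|$ on $(-\infty,-T]$ and $g^*\le Cg$ on $[T,\infty)$. By compactness, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that

$$|g(t)|\ge c_\varepsilon g^*(t)\quad\text{whenever $t$ is at distance at least $\varepsilon$ from the zeros of $g$.} \tag{10}$$

We will consider features on a ball $D_0$, which is either $\Omega$ or an interval parametrizing a segment in $\Omega$. Fix a threshold $R>0$. A node and its features are *slow* if $|\nabla t|<R$ and $t(D_0)$ meets $[-T,T]$. The *envelope* of a feature is

$$\phi^*(x)=\begin{cases}\sup_{D_0}|\phi|&\text{if $\phi$ is slow},\\ \mu g^*(t(x))&\text{otherwise.}\end{cases}$$

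Put $A(x)=\sum_\phi\phi^*(x)^2$, and let $A_0$ be the constant contributed by the slow features. Then $A$ is continuous and $|\Phi|^2\le A$. Unless $\Phi$ vanishes identically on $D_0$, the function $A$ is positive everywhere on $D_0$.

**Lemma 1** *Every feature has the following properties.*

*(a) On the convex hull of $z_1,\dots,z_k\in D_0$, we have $(\phi^*)^2\le\sum_j\phi^*(z_j)^2$.*

*(b) If $v$ is parallel to a segment $\ell\subset D_0$, then*

$$\int_{\ell\cap(\ell-v)}|\phi(x+v)-\phi(x)|^2dx\le C|v|\sup_\ell\phi^2 .$$

*(c) If $D\subset D_0$ is a ball with center $z$ and radius $r$, then $\int_D\phi^2\ge c_r\phi^*(z)^2$. Here $c_r>0$ depends only on $r,R,\sigma$ and $D_0$.*

**Proof.** Part (a) holds because $\phi^*$ is a nonnegative monotone function of an affine function.

The integral in (b) is at most $2|v|\sup_\ell|\phi|$ times the variation of $\phi$ on $\ell$. This variation is at most $C\sup_\ell|\phi|$, because $g$ has finitely many monotone pieces.

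For (c), suppose first that $\phi$ is not slow. We have $\phi^*\ge\phi^*(z)$ on a half of $D$. If $t(D_0)$ misses $[-T,T]$, apply (10) with $\varepsilon=1$. Otherwise $|\nabla t|\ge R$, and (10) holds outside a bounded number of slabs of width at most $2\varepsilon/R$. For small $\varepsilon$ these slabs cover at most a quarter of $D$.

If $\phi$ is slow, then $t(D_0)$ lies in a fixed compact interval. By analyticity, $|g|$ is comparable on that interval to $|q|$, where $q$ is a fixed polynomial with the same zeros and multiplicities. The function $q(t(x))$ is a polynomial of bounded degree. Equivalence of norms on such polynomials gives $\int_Dq(t(x))^2dx\ge c_r\sup_{D_0}q(t(x))^2$, uniformly in $z$ by compactness. ◇

## Appendix B: Proof of Theorem 1

It remains to prove necessity. Suppose $\Lambda$ has no zero in $(0,\kappa)$. By Section 2, $\sigma$ and $\sigma'$ are then positive outside $(-T,T)$, and

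$$\int e^{-\lambda t}\sigma(t)\,dt\in(0,\infty]\qquad\text{for every }\lambda\ge0. \tag{11}$$

We first show that a fixed weighted average removes all cancellation within a feature. The underlying idea, that a positive transform yields positivity after enough smoothing, goes back to Fekete and Pólya [12]; see [13] for a continuous analogue. We prove the version needed here.

**Lemma 2** *There are $p\in\mathbb N$, $R>0$ and $c_1\in(0,1]$ such that the following hold for $g\in\{\sigma,\sigma'\}$. First, $g\ge c_1g^*$ outside $[-T,T]$. Second,*

$$\int_\alpha^\tau(\tau-t)^pg(t)\,dt\ge c_1\int_\alpha^\tau(\tau-t)^pg^*(t)\,dt \tag{12}$$

*whenever $[\alpha,\tau]$ has length at least $R$ or misses $[-T,T]$.*

**Proof.** Put $P_p(\tau)=\int_{-\infty}^\tau(\tau-t)^p\sigma(t)\,dt$. We claim that some $P_p$ is positive everywhere. If not, choose $\tau_p$ with $P_p(\tau_p)\le0$ for each $p$. Necessarily $\tau_p>-T$. Set

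$$\lambda_p=\frac p{\tau_p+T},\qquad\omega_p(t)=\Big(1-\frac{\lambda_p(t+T)}p\Big)_+^p .$$

Then $\int\omega_p\sigma\le0$. The negative part of $\omega_p\sigma$ is supported in $[-T,T]$, where $\omega_p\le1$. Pass to a subsequence with $\lambda_p\to\lambda\in[0,\infty]$.

If $\lambda$ is finite, Fatou's lemma gives $\int e^{-\lambda(t+T)}\sigma\le0$, contrary to (11). If $\lambda=\infty$, then $\omega_p\ge1+\lambda_p$ on $t\le-T-1$, so $\int\omega_p\sigma\to\infty$. Both cases are impossible, which proves the claim.

Now $P_{p+1}(\tau)=(p+1)\int_{-\infty}^\tau P_p$ and $\int_{-\infty}^\tau(\tau-t)^{p+1}\sigma'(t)\,dt=(p+1)P_p(\tau)$. After increasing $p$ by one, we therefore have $\int_{-\infty}^\tau(\tau-t)^pg>0$ for every $\tau$ and both choices of $g$.

For all sufficiently small $c_1$, the function $g-c_1g^*$ is nonnegative on $(-\infty,-T]$, at least $-C$ on $[-T,T]$, and at least $1/4$ on $[T,\infty)$. This proves the first assertion, and it proves (12) for intervals that miss $[-T,T]$.

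If $\alpha\le T<\tau$, the left side of (12) minus the right side is at least

$$\frac{(\tau-T)^{p+1}}{4(p+1)}-2TC(\tau+T)^p .$$

This is positive when $\tau\ge T_1$, for some $T_1>T$ independent of $c_1$.

For $\tau\in[-T,T_1]$, the integrals $\int_{-\infty}^\tau(\tau-t)^pg$ have a positive minimum $m_0$. Choose $c_1$ and $R$ so that

$$c_1\int_{-\infty}^{T_1}(T_1-t)^pg^*\le\frac{m_0}2,\qquad\int_{-\infty}^{T_1-R}(T_1-t)^p|g|\le\frac{m_0}2 .$$

Then (12) holds in this remaining case whenever $\tau-\alpha\ge R$. ◇

Take $\eta=\min\{1/10,c_1^2/2\}$ in Appendix A. Consider a segment $s\mapsto z+sv$, $s\in[-5,5]$, where $|z-x_0|\le\rho_0/2$, $|v|\le\rho_0/10$ and $K(z,z)>0$. Regard $K$, $\mathcal I$ and the features as functions of the parameter $s$. We will show that, for some $\delta\in(0,1/4)$ independent of the segment and the network,

$$\iint_{s,s'\in[-5,5],\ |s-s'|\ge\delta}\mathcal I(s,s')^2\,ds\,ds'\ge c. \tag{13}$$

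Define envelopes using $D_0=[-5,5]$ and the threshold $R$ of Lemma 2. Call a non-slow feature *rising* if the slope of $t$ is nonnegative, and *falling* otherwise. Correspondingly $A=A_++A_-+A_0$, with $A_+$ nondecreasing and $A_-$ nonincreasing. Put $H=8/c_1^2$.

*Case 1: $A_+(1)\ge H(A_-(1)+A_0)$.* Fix $s_0\in[2,3]$. On $[1,s_0]\times[4,5]$ use the measure $d\nu=(s_0-s)^p(5-s')^p\,ds\,ds'$. Both intervals have length at least one, so Lemma 2 applies in each variable to every rising feature:

$$\int\phi(s)\phi(s')\,d\nu\ge c_1^2\int\phi^*(s)\phi^*(s')\,d\nu .$$

For rising features $\phi^*(s')\ge\phi^*(s)$. For all other features $|\phi(s)\phi(s')|\le\phi^*(1)^2$. Hence (8) gives

$$\int K\,d\nu\ge(c_1^2-\eta)\int A_+(s)\,d\nu-2(A_-(1)+A_0)\int d\nu\ge\frac{c_1^2}4\int A_+(s)\,d\nu .$$

For $s\ge1$ we have $0<A(s)\le2A_+(s)$, and so $|K(s,s')|\le3A_+(s)|\mathcal I(s,s')|$. Writing $V(s)=\int_4^5|\mathcal I(s,s')|\,ds'$, we obtain

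$$\int_1^{s_0}(s_0-s)^pA_+(s)\,(V(s)-c)\,ds\ge0 .$$

On $[1,s_0]$, the positive nondecreasing function $A_+$ is a mixture of indicators of intervals ending at $s_0$. The same inequality therefore holds with $A_+$ replaced by the indicator of some $[s_0-r,s_0]\subset[1,s_0]$ with $r>0$. It follows that

$$\frac1r\int_{s_0-r}^{s_0}V\ge\frac c{p+1}.$$

Thus the Hardy–Littlewood maximal function of $V\mathbf 1_{[1,3]}$ is bounded below on all of $[2,3]$. The weak-type $(1,1)$ inequality gives $\int_1^3V\ge c$. The Cauchy–Schwarz inequality now gives (13).

*Case 2: $A_-(-1)\ge H(A_+(-1)+A_0)$.* Apply the same argument after the reflection $s\mapsto-s$.

*Case 3: neither inequality holds.* By monotonicity,

$$W:=A_+(1)+A_-(-1)+A_0\le(2H+1)A(0),$$

and $\sum_\phi\sup_{[-1,1]}\phi^2\le W$. Lemma 1(c) gives $\int_{-1/2}^{1/2}|\Phi|^2\ge cW$. Since $|\Phi|^2\le W$ there, we have $|\Phi|^2\ge cW>0$ on a set $E\subset[-1/2,1/2]$ of measure at least $c$.

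For $0<h\le1/2$, Lemma 1(b) gives

$$\int_{-1/2}^{1/2}|\Phi(s+h)-\Phi(s)|^2ds\le ChW .$$

Choose $\delta$ to be a sufficiently small constant. For each $h\in[\delta,2\delta]$, Markov's inequality and (9) then give $\mathcal I(s,s+h)\ge1/4$ on at least half of $E$. Integrating over $h$ proves (13).

Finally, integrate (13) over $z$ and $v$. Almost every $z$ has $K(z,z)>0$. For fixed $s,s'$, the map $(z,v)\mapsto(z+sv,z+s'v)$ is injective into $\Omega^2$ and has Jacobian $|s-s'|^n\ge\delta^n$. Therefore $\iint_{\Omega^2}\mathcal I^2\ge c$, and $L\le C$ for every network. ◇

## Appendix C: Proof of Theorem 2

For a point $x$ of a convex body $Q\subset\mathbb R^n$, the set $Q\cap(2x-Q)$ is its *Macbeath region*. Let $\operatorname{cap}(x)$ be the least volume of the intersection of $Q$ with a closed half-space containing $x$. We use two standard facts from Bárány and Larman [14]; see also the survey [15]:

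$$\operatorname{cap}(x)\le C_n|Q\cap(2x-Q)|,\qquad|\{x\in Q:\operatorname{cap}(x)\le\varepsilon\}|\le C_n\varepsilon^{\frac2{n+1}}|Q|^{\frac{n-1}{n+1}} .$$

Both are immediate when $n=1$. For compact convex $Q\subset\Omega$, they imply

$$\big|\{x\in Q:|Q\cap(2x-Q)|\le\varepsilon\}\big|\le C\varepsilon^{2/(n+1)}. \tag{14}$$

We use Appendix A with $\eta=1/10$, $D_0=\Omega$ and $R=1$.

*Step 1: the gradient is often as large as its envelope.* We show that

$$\int_\Omega\frac{|\Phi|^2}A\ge c. \tag{15}$$

Let $z$ minimize $A$ on $\Omega$. By Lemma 1(a), $A\le2A(x)$ on the segment from $z$ to any $x\in\Omega$. Fix $\varepsilon>0$ so that distinct zeros of each $g$ are more than $5\varepsilon$ apart. We claim that every feature satisfies

$$\int_\Omega\frac{(\phi^*)^2}A\le C\int_\Omega\frac{\phi^2}A+C\int_\Omega\frac{\phi^*(z)^2}A . \tag{16}$$

This is immediate for slow features. For the others, by (10), it suffices to bound the integral over each slab $\{x\in\Omega:|t(x)-\tau|<\varepsilon\}$, where $\tau$ is a zero of $g$.

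If $|t(z)-\tau|\le6\varepsilon$, then $\phi^*\le C\phi^*(z)$ on the slab. Otherwise put

$$s=1-\frac{3\varepsilon}{|t(z)-\tau|}\in(\tfrac12,1),\qquad\tilde x=z+s(x-z).$$

For $x$ in the slab we have $2\varepsilon<|t(\tilde x)-\tau|<4\varepsilon$, so $\phi^*(x)\le C|\phi(\tilde x)|$. Also $1/A(x)\le2/A(\tilde x)$ and $dx\le2^nd\tilde x$. A change of variables proves (16).

Summing (16) over the features gives

$$|\Omega|\le C\int_\Omega\frac{|\Phi|^2}A+C\int_\Omega\frac{A(z)}A .$$

If the first term is at least $|\Omega|/2$, then (15) holds. Otherwise, since $A(z)/A\le1$, a set $\{A\le CA(z)\}$ has measure at least $c$. Its convex hull lies in $\Omega$ and has volume at least $c$, so it contains a ball $D$ of some fixed radius. Carathéodory's theorem and Lemma 1(a) give $A\le CA(z)$ on $D$. Lemma 1(c) and the minimality of $A(z)$ give $\int_D|\Phi|^2\ge cA(z)$. Thus (15) holds in this case too.

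Since $|\Phi|^2\le A$, there is consequently a constant $c_2>0$ for which

$$E=\{x\in\Omega:|\Phi(x)|^2\ge c_2A(x)\}$$

has measure at least $c_2$.

*Step 2: the gradient varies little on small Macbeath regions.* For $j\in\mathbb Z$, let $Q_j$ be the convex hull of $\{x\in\Omega:A(x)\le2^j\}$, and let $Y_j=Q_j\setminus Q_{j-1}$. These shells partition $\Omega$. By Carathéodory's theorem and Lemma 1(a),

$$A\le(n+1)2^j\ \text{ on }Q_j,\qquad A>2^{j-1}\ \text{ on }Y_j. \tag{17}$$

Discard the boundaries of the $Q_j$, which have measure zero. For $x\in Y_j$, let $U_x=(Q_j-x)\cap(x-Q_j)$. For $0<\theta\le1/4$ define

$$d(x)=\frac1{|\theta U_x|}\int_{\theta U_x}\frac{|\Phi(x+v)-\Phi(x)|^2}{A(x)}\,dv .$$

We will prove that $\int_\Omega d\le C\theta$.

First fix $z\in Y_j$ and a nonzero $v\in\frac43\theta U_z$. In the norm with unit ball $U_z$, take a $\frac13$-net of $U_z$ with at most $7^n$ points. Its convex hull contains $\frac23U_z$. Lemma 1(a) and (17) therefore give

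$$\sum_\phi\ \sup_{z+\frac23U_z}\phi^2\le C2^j .$$

Let $\Pi$ be the $(n-1)$-dimensional volume of the projection of $U_z$ onto $v^\perp$, with $\Pi=1$ if $n=1$. The body $U_z$ has a chord parallel to $v$ of length at least $|v|/\theta$. By Steiner symmetrization, $|U_z|\ge\Pi|v|/(n\theta)$. Applying Lemma 1(b) to the chords of $z+\frac23U_z$ parallel to $v$ now gives

$$\int_{z+\frac13U_z}|\Phi(x+v)-\Phi(x)|^2dx\le C|v|\,\Pi\,2^j\le C\theta\,2^j|U_z|. \tag{18}$$

Next let $x\in Y_j$. At least half of $x+\frac14U_x$ lies in $Y_j$, because the convex set $Q_{j-1}$ omits $x$ and so cannot contain two points symmetric about $x$. For $z\in Y_j\cap(x+\frac14U_x)$, convexity gives $U_z\supset\frac34U_x$. It follows that $x\in z+\frac13U_z$, and then convexity gives $U_x\supset\frac23U_z$. In particular, $|U_x|$ and $|U_z|$ are comparable and $\theta U_x\subset\frac43\theta U_z$.

Insert an average over these $z$ and exchange the order of integration. By (17) and (18),

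$$\int_{Y_j}d\le C\int_{Y_j}\frac{2^{-j}}{|U_z|\,|\theta U_z|}\int_{\frac43\theta U_z}\int_{z+\frac13U_z}|\Phi(x+v)-\Phi(x)|^2\,dx\,dv\,dz\le C\theta|Y_j| .$$

Summing over $j$ gives $\int_\Omega d\le C\theta$.

Fix $\theta$ so small that $E'=\{x\in E:d(x)\le c_2/8\}$ has measure at least $c_2/2$. For $x\in E'$, Markov's inequality shows that at least half of the $v\in\theta U_x$ satisfy

$$|\Phi(x+v)-\Phi(x)|^2\le\tfrac14c_2A(x)\le\tfrac14|\Phi(x)|^2 .$$

By (9),

$$\int_\Omega\mathcal I(x,y)^2dy\ge c\,|Q_j\cap(2x-Q_j)|\qquad\text{for }x\in E'\cap Y_j. \tag{19}$$

*Step 3: only $O(\log S)$ convex sets are needed.* Let $P$ be the convex set of those $x\in\Omega$ at which every non-slow node has $t_i(x)\le-T$. Each $x\in E'$ is of one of three types.

If $x\notin P$, the first feature of some non-slow node gives $A(x)\ge\sigma(-T)^2$. Also $A(x)\le CS^3$. By (17), such points occupy $O(\log S)$ shells.

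If $A(x)\le10A_0$, then $A_0\le A(x)\le10A_0$. Such points occupy $O(1)$ shells.

In the remaining case, $x\in P$ and $A(x)>10A_0$. On $P$, each non-slow feature has constant sign, and its absolute value equals its envelope. If $x\pm v\in P$, that absolute value is at least $|\phi(x)|$ at one of the two points. Hence (8) gives

$$K(x,x+v)+K(x,x-v)\ge0.9(A(x)-A_0)-2.2A_0\ge0.59A(x).$$

It follows that $0<K(x,x)\le1.1A(x)$ and $\mathcal I(x,x+v)+\mathcal I(x,x-v)\ge1/2$. So the inequality in (19) holds at $x$ with $P$ in place of $Q_j$.

We have found a family of at most $C\log S$ compact convex sets such that every $x\in E'$ lies in a member $Q$ with

$$\int_\Omega\mathcal I(x,y)^2dy\ge c\,|Q\cap(2x-Q)| .$$

Take $\varepsilon=c_3(\log S)^{-(n+1)/2}$ in (14). For a small constant $c_3$, the exceptional sets of all the members have total measure at most $c_2/4$. On the rest of $E'$, which has measure at least $c_2/4$, the last integral is at least $c\varepsilon$. Hence $E[\mathcal I^2]\ge c(\log S)^{-(n+1)/2}$, which is (4). ◇

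## References

[1] S. Weaver, L. Baird, and M. Polycarpou, "An analytical framework for local feedforward networks," *IEEE Transactions on Neural Networks*, vol. 9, 1998.

[2] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[3] D. Hendrycks and K. Gimpel, "Gaussian error linear units (GELUs)," arXiv:1606.08415, 2016.

[4] S. Elfwing, E. Uchibe, and K. Doya, "Sigmoid-weighted linear units for neural network function approximation in reinforcement learning," *Neural Networks*, vol. 107, pp. 3–11, 2018.

[5] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," in *Advances in Neural Information Processing Systems*, 2018.

[6] H. He and W. J. Su, "The local elasticity of neural networks," in *International Conference on Learning Representations*, 2020.

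[7] H. van Deventer and A. S. Bosman, "Distal interference: Exploring the limits of model-based continual learning," arXiv:2402.08255, 2024.

[8] Q. Lan and A. R. Mahmood, "Elephant neural networks: Born to be a continual learner," arXiv:2310.01365, 2023.

[9] J. B. Simon, S. Anand, and M. R. DeWeese, "Reverse engineering the neural tangent kernel," arXiv:2106.03186, 2021.

[10] K. Hashimoto, T. Miyachi, S. Nishimura, T. Shigemura, N. Tanahashi, J. Totsuka, T. Yoda, and S. Yoshikawa, "Learning of neural network field theory," arXiv:2612.39401, 2026.

[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, pp. 335–343, 1973.

[12] M. Fekete and G. Pólya, "Über ein Problem von Laguerre," *Rendiconti del Circolo Matematico di Palermo*, vol. 34, pp. 89–120, 1912.

[13] O. M. Katkova and A. M. Vishnyakova, "A continual analogue of a theorem by M. Fekete and G. Pólya," *Positivity*, vol. 5, pp. 1–11, 2001.

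[14] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

[15] I. Bárány, "Random polytopes, convex bodies, and approximation," in *Stochastic Geometry*, Lecture Notes in Mathematics, vol. 1892, pp. 77–118, Springer, 2007.
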